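# Heavy-Tailed Solutions of Iterative Data-Consistent Inversion and the Ruzsa–Szemerédi Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-Consistent Inversion (DCI) re-weights an initial probability measure so that it reproduces an observed push-forward measure. With one constraint, a bounded data-generating density gives bounded weights. With several constraints, iterative DCI targets the I-projection, for which the available general guarantee is a bound on the Kullback–Leibler (KL) divergence. We study how far this guarantee can be improved when the data-generating density is bounded and the initial measure is uniform. For two general measurable maps, it extends to no $f$-divergence that grows faster than KL. For three linear maps on the square, we construct a continuous data-generating density for which the exact iteration converges and the limiting weights have no finite moment of order $p>1$. For the three coordinate-pair maps on the cube, we prove that the worst-case tail of the weights is polynomially equivalent to the extremal density in the Ruzsa–Szemerédi problem, capped at $1/\log n$. If any $f$-divergence growing faster than KL were always finite in this last setting, the Ruzsa–Szemerédi function would be $o(n^2/\log n)$, which is far beyond the known upper bounds.

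## 1 Introduction

Stochastic inverse problems ask for a distribution of model parameters that explains the observed distribution of some quantities of interest (QoI). DCI [3] answers by multiplying an initial measure by a weight function $r$, whose values are called the $r$-values. The size of $r$ determines how the answer can be used. Rejection sampling requires $r$ to be bounded, and the usual error estimates for weighted samples require a second moment.

For one QoI map, the $r$-values are as small as the constraint allows. Jiang, Butler, Wildey, Kutta, and Wang [10, Lemma 3.1] prove that the DCI solution minimizes every $f$-divergence from the initial measure simultaneously. They then pose the $f$-divergence minimization problem for the generalized stochastic inverse problem (GSIP), which has $k$ push-forward constraints, and approach it by cycling through DCI updates. Under finite-KL feasibility and an entropy-consistency condition, the iterates converge to the KL minimizer [10, Theorem 5.1].

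This leaves open how much of the simultaneous optimality survives. We consider a weak form of the question. Suppose the data come from a distribution with bounded density, so that some solution has finite $f$-divergence for every $f$. Which divergences must be finite for the solution that iterative DCI selects?

We make four contributions.

1. **Optimality of the KL Bound for General Maps:** For each $f$ with $f(t)/(t\log t)\to\infty$, we give two measurable QoI maps for which the limit has infinite $f$-divergence. The data-generating density is uniformly as close to $1$ as desired (Theorem 3.1).

2. **Loss of Higher Moments for Three Linear Maps:** The first numerical example of [10] uses linear maps on the uniform square, and a third, geometrically redundant map does no harm for the data used there. For the same three maps, we construct a continuous data-generating density for which the limiting $r$-values lie in no $L^p$ with $p>1$. Without the third map they are bounded (Theorem 4.1).

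3. **Equivalence with the Ruzsa–Szemerédi Problem:** For the three coordinate-pair maps on the uniform cube and a fixed bound on the data-generating density, we bound the worst-case tail of the $r$-values above and below by powers of a capped Ruzsa–Szemerédi density (Theorem 5.1).

4. **Barriers in Both Directions:** On the cube, extending the KL bound to any faster-growing $f$ would prove a new bound for the Ruzsa–Szemerédi problem (Corollary 5.1). Substantially heavier tails than ours, on the cube or in the interior of the square, would give graphs denser than those obtained from Behrend's sets (Corollaries 5.2 and 5.3).

Iterative DCI is a form of iterative proportional fitting [5, 13], and for linear maps its target is the maximum entropy reconstruction used in tomography [11]. The closest positive results bound the weights under additional hypotheses. Carlier and Laborde [4] require densities bounded above and below with respect to a product measure. Shi and Estep [15, Proposition 2.2] require two-sided bounds on the marginal ratios and weakly dependent QoI. On the negative side, Gladkov, Kolesnikov, and Zimin [9] show that dual solutions can fail to exist for linear transport with pair marginals, and De Loera and Onn [6] show that three-way tables require arbitrarily complicated marginal-preserving moves. A characterization of KL among $f$-divergences by moment matching appears in [1], and Ruzsa–Szemerédi graphs are applied to entropy inequalities in [17]. We know of no earlier lower bound on the tail of an I-projection with bounded data and linear QoI, and no earlier reduction from such tails to extremal graphs. Borrowed techniques are credited where they are used.

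Section 2 fixes notation and gives two tools for checking examples. Section 3 treats general maps, Section 4 treats the square, and Section 5 proves the equivalence on the cube. Section 6 lists what remains open.

## 2 Iterative DCI: Background, Notation, and Terminology

Let $P^0$ be the initial probability measure on $\Lambda$, and let $\phi_1,\dots,\phi_k$ be measurable QoI maps. A data-generating distribution $P_{\mathrm{DG}}=hP^0$ defines the observed measures $P_{\mathrm{obs},i}=P_{\mathrm{DG}}\circ\phi_i^{-1}$. A *solution* of the GSIP is a probability measure $P\ll P^0$ with these $k$ push-forwards. The exact iterates are

$$dP^m=\frac{dP_{\mathrm{obs},i}}{d(P^{m-1}\circ\phi_i^{-1})}\circ\phi_i\;dP^{m-1},\qquad i\equiv m \pmod k .$$

We call the GSIP *$C$-predictable* if $h\le C$. This implies the usual predictability assumption for each map and for the joint map. A unique solution $P^\infty=rP^0$ then minimizes $KL(\cdot\,\|P^0)$ [5], and it is called the I-projection.

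For $k=1$, the function $r$ is a conditional expectation of $h$, so $r\le C$. For general $k$, we have $KL(P^\infty\|P^0)\le KL(P_{\mathrm{DG}}\|P^0)\le\log C$. Since $t\log t\ge-1$, it follows that

$$\int r\log^+r\,dP^0\le 1+\log C,\qquad P^\infty(r>T)\le\frac{1+\log C}{\log T}\quad(T>1).\tag{1}$$

For a convex $f:[0,\infty)\to\mathbb R$ with $f(1)=0$, write $D_f(\rho P^0\|P^0)=\int f(\rho)\,dP^0$. By (1), $D_f(P^\infty\|P^0)$ is finite whenever $f(t)=O(t\log t)$ at infinity. We call $f$ *super-entropic* if $f(t)/(t\log t)\to\infty$. Such an $f$ is bounded below. The $\chi^2$-divergence is an example.

Our examples are assembled from blocks that do not interact. Countably many measurable sets $\Lambda_j$ are *separated* if, for each $i$, the images $\phi_i(\Lambda_j)$ are measurable and pairwise disjoint, and

$$\bigcap_i\phi_i^{-1}\Big(\bigcup_j\phi_i(\Lambda_j)\Big)=\bigcup_j\Lambda_j .$$

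The first lemma is a blockwise form of the product criterion in [5].

**Lemma 2.1.** *Let $h$ be bounded, and let $\rho P^0$ be a solution concentrated on a union of separated sets $\Lambda_j$. Suppose that $\rho=\prod_i q_{ij}\circ\phi_i$ on $\Lambda_j$, where $q_{ij}\ge0$ and $\int_{\Lambda_j}\rho\,|\log q_{ij}\circ\phi_i|\,dP^0<\infty$. Then $r=\rho$.*

*Proof.* Let $\rho'P^0$ be any solution. By separation, it is concentrated on $\bigcup_j\Lambda_j$, and its restriction to $\Lambda_j$ has the same push-forwards as that of $\rho P^0$. Hence $\int_{\Lambda_j}\rho'=\int_{\Lambda_j}\rho$ and $\int_{\Lambda_j}\rho'\log\rho=\int_{\Lambda_j}\rho\log\rho$. Integrate $\rho'\log\rho'\ge\rho'\log\rho+\rho'-\rho$ over $\Lambda_j$ and sum over $j$. ∎

The second lemma gives convergence in our examples without the entropy-consistency condition. It uses Csiszár's theorem [5, Theorem 3.2]: on a finite set, cyclic I-projections onto linear families converge to the I-projection onto their intersection, provided the intersection contains a measure dominated by the starting measure.

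**Lemma 2.2.** *Let $h$ be bounded. Let $\{\omega_\alpha\}$ be a countable family of mutually singular probability measures, partitioned into finite blocks. Suppose that, for each $i$, any two push-forwards $\omega_\alpha\circ\phi_i^{-1}$ are equal or mutually singular, and are singular when the blocks differ. If $P^\infty$ and some iterate $P^N$ with $N\ge1$ are mixtures of the $\omega_\alpha$, then $KL(P^\infty\|P^m)\to0$, and hence $P^m\to P^\infty$ in total variation.*

*Proof.* The measures $P^N$ and $P^\infty$ share a push-forward, so they give each block the same mass. Each later update acts on the mixture weights of each block as a proportional fitting step for a finite table.

For every solution $P$, the Pythagorean identity gives $KL(P\|P^0)=KL(P\|P^N)+S_N$, where $S_N$ is finite and independent of $P$. Thus $P^\infty$ is also the I-projection of $P^N$, and the same is true of their weights on each block. By Csiszár's theorem and the Pythagorean identity, the contribution of each block to $KL(P^\infty\|P^m)$ decreases to zero. These contributions are summable at $m=N$, so dominated convergence applies. Pinsker's inequality gives the last assertion. ∎

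## 3 The KL Bound Is Optimal for General QoI Maps

We begin with a simple example that displays the mechanism. Along a cycle of cells, the product form of $r$ forces an alternating sum of values of $\log r$ to vanish. Many small deviations can therefore be collected in one cell.

**Theorem 3.1.** *Let $f$ be super-entropic, let $\delta>0$, and let $P^0$ be uniform on $[0,1]$. There are two countably valued measurable QoI maps and a density $h$ with $|h-1|\le\delta$ such that $KL(P^\infty\|P^m)\to0$ and $D_f(P^\infty\|P^0)=\infty$.*

*Proof.* Fix $\eta\in(0,1/4)$ and partition $[0,1]$ into intervals $\Lambda_j$ of length $2^{-j}$, $j\ge1$. Given $L=L_j\ge2$, put $T=e^{(2L-1)\eta}$. Divide $\Lambda_j$ into cells $E_1,\dots,E_{2L}$, where the first $2L-1$ cells have a common length $w$ and the last has length $\eta w/(T-1)\le w$. Take the sets $E_{2l-1}\cup E_{2l}$ as level sets of $\phi_1$ and the sets $E_{2l}\cup E_{2l+1}$ as level sets of $\phi_2$, with indices modulo $2L$. Define

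| | odd cells | even cells other than $E_{2L}$ | $E_{2L}$ |
|---|---|---|---|
| $\tilde r$ | $e^\eta$ | $e^{-\eta}$ | $T$ |
| $\tilde h$ | $e^\eta+\eta$ | $e^{-\eta}-\eta$ | $1$ |

The difference $\tilde h-\tilde r$ has integral $\eta w$ on each odd cell and $-\eta w$ on each even cell, so the push-forwards agree. The alternating sum of $\log\tilde r$ around the cycle is zero, so $\tilde r$ is a product of a function of $\phi_1$ and a function of $\phi_2$.

Let $Z=\int\tilde h\in[1-2\eta,1+3\eta]$ and $h=\tilde h/Z$. For small $\eta$ we have $|h-1|\le\delta$. Lemma 2.1 gives $r=\tilde r/Z$, and Lemma 2.2 applies to the uniform measures on the cells.

The integral of $\tilde r$ over $E_{2L}$ is at least $\eta w\ge\eta^22^{-j-1}/\log T$. For large $L$, this cell therefore contributes at least

$$\eta^22^{-j-1}\,\frac{f(T/Z)}{T\log T}$$

to $D_f(P^\infty\|P^0)$. Choose $L_j$ so that this exceeds $1$ for all $Z\in[1/2,2]$. Since $f$ is bounded below, the divergence is infinite. ∎

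## 4 Three Linear QoI Maps Can Destroy Every Higher Moment

The maps in Theorem 3.1 were designed for the example. When the maps are fixed and linear, the cells must be created by the data. We use a progression-free set to create a cell with small area and large projections. The next lemma supplies the replacement for the long cycle. Its proof uses a telescope of Möbius bands, a standard device for producing large coefficients in small complexes (see [12] for a related construction).

Throughout, an edge of a tripartite graph has *type $i$* if it joins the two classes other than class $i$.

**Lemma 4.1.** *There is a constant $K_0$ with the following property. For every $J\ge1$, there are a tripartite graph $H$, an assignment of levels $0,\dots,J+1$ to its vertices with at most $K_0$ vertices per level, and a real function $s$ on its triangles, such that:*

*(a) For every edge $g$, we have $\sum_{\Delta\supset g}s(\Delta)=0$.*

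*(b) Every triangle $\Delta$ has an index $j\le J+1$ such that $|s(\Delta)|\le2^j$ and its vertices have level $j-1$ or $j$.*

*(c) There is a triangle $\Delta_*$ with vertices of level $0$ and $s(\Delta_*)=1$ for which the following holds. For each $t\in[0,2^J]$, there are edge weights $w$ such that $u(\Delta):=\sum_{g\subset\Delta}w(g)$ equals $t$ at $\Delta_*$ and lies in $[-1,0]$ at every other triangle.*

*Proof.* Fix a triangulated Möbius band whose boundary circle and core circle are disjoint full subcomplexes with equally many edges. Take copies $M_1,\dots,M_J$, and identify the core of $M_j$ with the boundary of $M_{j+1}$ for $j<J$. Attach a cone $M_0$ over the boundary of $M_1$ and a cone $M_{J+1}$ over the core of $M_J$.

Removing the circles leaves two open discs and $J$ open annuli. A real $2$-cycle has a constant coefficient $c_j$ on the oriented piece lying in $M_j$. The boundary of each annulus runs once along the boundary circle of its band and twice, in the same direction, along the core. With suitable orientations, the cycle conditions are therefore

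$$c_1=c_0,\qquad c_{j+1}=2c_j\quad(1\le j\le J).$$

In particular, the $2$-cycles form a one-dimensional space.

Let $H$ be the graph of the barycentric subdivision. Its vertices are the simplices of the complex, divided into three classes by dimension. Its triangles are exactly the $2$-simplices of the subdivision. Orient each triangle by the order of the classes. An edge then has the same incidence sign in every triangle containing it, so the $2$-cycles are exactly the functions satisfying (a).

Let $s$ be the cycle with $c_0=1$, and let the level of a vertex be the least $j$ such that it lies in $M_j$. Then (b) holds.

By (a), $s$ takes both signs on each cone. Choose $\Delta_*\subset M_0$ with $s(\Delta_*)=1$ and $\Delta_\circ\subset M_{J+1}$ with $s(\Delta_\circ)=2^J$. Set $u(\Delta_*)=t$, $u(\Delta_\circ)=-t2^{-J}$, and $u=0$ elsewhere. This function is orthogonal to $s$, and hence to the kernel of the edge–triangle incidence matrix. It therefore lies in the range of the transpose, which proves (c). ∎

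We also use Behrend's theorem [2]: for an absolute constant $b_0$ and every $n\ge2$, some set $S\subset\{1,\dots,n\}$ with $|S|\ge ne^{-b_0\sqrt{\log n}}$ contains no nontrivial three-term arithmetic progression.

The following theorem covers the maps $2\lambda_1+\lambda_2$, $\;2.5\lambda_1+0.5\lambda_2$, and $-\lambda_1+\lambda_2$ of [10, Section 6.1].

**Theorem 4.1.** *Let $P^0$ be uniform on $\Lambda=[0,1]^2$. Let $\phi_1,\phi_2,\phi_3$ be pairwise linearly independent linear functionals, and suppose the level lines of $\phi_1$ are not parallel to a diagonal of the square. There are a continuous density $h$, compactly supported in the interior of $\Lambda$, and a constant $b>0$ such that:*

*(i) $KL(P^\infty\|P^m)\to0$.*

*(ii) $P^\infty(r>T)\ge e^{-b\sqrt{\log T}}$ for all large $T$. In particular, $\int r^p\,dP^0=\infty$ for every $p>1$.*

*(iii) If the third constraint is dropped, the I-projection has a bounded density.*

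*Proof.* Rescaling a QoI changes neither the solutions nor the iterates, so assume $\phi_1+\phi_2+\phi_3=0$. We use $(x,y)=(\phi_1,\phi_2)$ as coordinates, translated so that the center of $\Lambda$ is the origin.

**Step 1 (Construct a product function on a lattice):** Let $\mathbb L=\{z\in\mathbb Z^3:z_1+z_2+z_3=0\}$ and

$$\Phi(\xi_1,\xi_2,\xi_3)=(\xi_2-\xi_3,\ \xi_3-\xi_1,\ \xi_1-\xi_2).\tag{2}$$

For large $n$, take Behrend's set $S$ and put $J=\lceil\log_2\log n\rceil$ and $T_n=n/(12\log n)$. Apply Lemma 4.1 with $t=\log T_n$, and number the vertices of $H$ by $v=1,2,\dots$.

Define random integers $\xi_v=7n2^v+\zeta_v$ as follows. On the vertices of $\Delta_*$, in class order, the values of $\zeta$ are $(-a,a,0)$, where $a$ is uniform on $S$. All other $\zeta_v$ are uniform on $\{1,\dots,n\}$, independently of each other and of $a$. For a triangle $\Delta$, let $\xi_\Delta$ list its three variables in class order, and let $p_\Delta$ be the mass function of $\Phi(\xi_\Delta)$.

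If $g$ is an edge of type $i$, the $i$th coordinate of $\Phi(\xi_\Delta)$ is the same random variable for all $\Delta\supset g$. Let $A_g$ be its set of possible values. This set lies within $2n$ of $7n(2^v-2^{v'})$, where $v,v'$ are the suitably ordered endpoints of $g$. A nonempty signed sum of distinct powers of two is nonzero, which has two consequences. Distinct edges of the same type have disjoint sets $A_g$. Also, if $z\in\mathbb L$ and $z_i\in A_{g_i}$ for edges $g_i$ of types $i=1,2,3$, then these edges form a triangle. Let $B_\Delta$ be the set of points of $\mathbb L$ associated in this way with $\Delta$.

Put $q_i=e^{w(g)}$ on $A_g$ for each edge $g$ of type $i$, and $q_i=0$ elsewhere. Then

$$r_n(z):=q_1(z_1)q_2(z_2)q_3(z_3)=\sum_\Delta e^{u(\Delta)}\mathbf 1_{B_\Delta}(z).$$

The three sets belonging to $\Delta_*$ are translates of $S$, $S$, and $-2S$, with translations summing to zero. Since $S$ is progression-free, $B_{\Delta_*}$ has exactly $|S|$ points, and $p_{\Delta_*}$ is uniform on it. The mass of $r_n$ on this set is $m_n=T_n|S|$.

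**Step 2 (Find bounded data with the same marginals):** Define

$$h_n=r_n-m_n\sum_\Delta s(\Delta)\,p_\Delta .\tag{3}$$

The $i$th marginal of $p_\Delta$ depends only on the edge of $\Delta$ of type $i$. By Lemma 4.1(a), $h_n$ and $r_n$ have the same three marginals.

Each $p_\Delta$ is supported on $B_\Delta$, so $h_n=0$ on $B_{\Delta_*}$. For $\Delta\ne\Delta_*$, we claim that $p_\Delta\le1/(n|S|)$. If $\Delta$ shares an edge with $\Delta_*$, then $\Phi(\xi_\Delta)$ determines both $a$ and the variable at the third vertex. Otherwise, two vertices of $\Delta$ lie outside $\Delta_*$, and $\Phi(\xi_\Delta)$ determines their variables once the remaining one is given. This proves the claim.

Since $|s|\le2^{J+1}\le4\log n$, we obtain $m_n|s(\Delta)|p_\Delta\le1/3$ for $\Delta\neq\Delta_*$. On the corresponding set $B_\Delta$ we have $e^{-1}\le r_n\le1$. Therefore $0\le h_n\le4/3$.

The graph $H$ has $O(\log\log n)$ vertices. After a translation, both functions are thus supported where $0\le z_1,z_2<R_n$, for an integer $R_n\le n(\log n)^{O(1)}$. Consequently,

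$$m_n/R_n^2\ge e^{-O(\sqrt{\log n})}.\tag{4}$$

**Step 3 (Place the blocks in the square):** Choose $\theta>0$ so that $\{0\le x,y\le\theta\}$ lies in the interior of $\Lambda$ and the $x$-marginal density of $P^0$ is constant on $[0,\theta]$. The second requirement can be met because the level lines of $\phi_1$ near the center cross two opposite sides of the square.

The sets $\Lambda_j=\{\theta10^{-j}\le x,y\le1.1\,\theta10^{-j}\}$ are separated. Indeed, if $x$ and $y$ come from different blocks and $j$ is the smaller index, then $x+y\in\theta10^{-j}[1,1.21]$. This interval misses every interval $\theta10^{-l}[2,2.2]$.

Fix a continuous function $\psi$ with values in $[0,1]$, supported in $(0,1/2)$ and equal to $1$ on $[1/8,3/8]$. For each large $j$, put $n=\lceil e^{j^2}\rceil$ and divide $\Lambda_j$ into an $R_n\times R_n$ grid indexed by $(z_1,z_2)$. On the cell indexed by $z$, with rescaled coordinates $(x',y')\in[0,1]^2$, set

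$$\tilde h=j^{-1}h_n(z)\,\psi(x')\psi(y'),\qquad \tilde r=j^{-1}r_n(z)\,\psi(x')\psi(y').$$

Set both functions to zero elsewhere, and let $Z=\int\tilde h\,dP^0$. The factor $j^{-1}$ makes $h=\tilde h/Z$ continuous at the origin, and hence everywhere.

Two bumps in one block have equal $\phi_i$ push-forwards if their indices $z_i$ agree. Otherwise these push-forwards have disjoint supports; for $i=3$ this holds because $0<x'+y'<1$ on each bump. So $\tilde h$ and $\tilde r$ have the same push-forwards, and $\tilde r$ is a product of functions of $\phi_1,\phi_2,\phi_3$ on each block. Since $\psi\log\psi$ is bounded, Lemma 2.1 gives $r=\tilde r/Z$.

For large $j$, (4) shows that block $j$ contains a set of $P^\infty$-measure at least $e^{-O(j)}$ on which $r=T_n/(jZ)\ge e^{j^2/2}$. Taking $j=\lceil2\sqrt{\log T}\rceil$ proves the tail bound in (ii). The statement about moments follows from $\int r^p\,dP^0\ge T^{p-1}P^\infty(r>T)$.

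**Step 4 (Verify convergence):** Let $\mu_1$ and $\mu_2$ be the observed densities of $x$ and $y$. By the choice of $\theta$, the density of $P^1$ is a constant multiple of $\mu_1(x)$ on $\Lambda$, and its $y$-marginal density is constant on $[0,\theta]$. Hence $P^2=\mu_1(x)\mu_2(y)\,dx\,dy$. This measure has bounded density and maximal entropy under the first two constraints, which proves (iii).

By separation, the third update discards all mass outside $\bigcup_j\Lambda_j$. On that union, $P^2$ is a combination of the bumps, and the update multiplies each bump by a constant. Lemma 2.2, applied to the normalized bumps with $N=3$, proves (i). ∎

**Remark 4.1.** In this example, joint DCI returns the continuous density $h$, because $(\phi_1,\phi_2)$ is injective. In particular, the minimum $\chi^2$-divergence over all solutions is finite. The iterative solution has infinite $\chi^2$-divergence, and $\chi^2(P^m\|P^0)\to\infty$ by Fatou's lemma. The hypothesis about diagonals is needed only for the proof of (i).

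## 5 Overlapping QoI Maps and the Ruzsa–Szemerédi Problem

A gap remains between the tail $e^{-b\sqrt{\log T}}$ and the upper bound (1). To explain it, we consider a GSIP whose maps share components. Let $P^0$ be uniform on $[0,1]^3$, and let

$$\phi_1=(\lambda_2,\lambda_3),\qquad\phi_2=(\lambda_1,\lambda_3),\qquad\phi_3=(\lambda_1,\lambda_2).$$

We call this the *cube problem*. Its worst-case tail is

$$\tau_C(T)=\sup\{P^\infty(r>T):h\le C\}.$$

Let $\operatorname{rs}(n)$ be the largest number of triangles in a tripartite graph that has $n$ vertices in each class and has every edge in exactly one triangle. Write $\varepsilon(n)=\operatorname{rs}(n)/n^2$. To our knowledge, the best bounds have the form

$$e^{-O(\sqrt{\log n})}\le\varepsilon(n)\le e^{-\Omega(\log^*n)},$$

where $\log^*$ is the iterated logarithm. The lower bound is due to Ruzsa and Szemerédi [14] and uses Behrend's sets. The upper bound follows from Fox's triangle removal lemma [7]; see also [8]. For $T\ge2$, define the capped density

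$$\Gamma(T)=\sup_{n\ge T}\ \min\{\varepsilon(n),\,1/\log n\}.$$

We compare $\tau_C$ with $\Gamma$ by converting graphs into data and data into graphs.

### 5.1 From Graphs to Heavy Tails

**Lemma 5.1.** *There is an absolute constant $c_1>0$ such that, for each $n\ge100$, there are nonnegative step functions $h_n,r_n$ on the cube with the following properties. They have the same pair marginals, $h_n\le2$, and $r_n$ is a product of nonnegative step functions of $\phi_1,\phi_2,\phi_3$. Moreover, $r_n=n/100$ on a set $B$ with*

$$\int_Br_n\ge c_1\min\{\varepsilon(n),1/\log n\}.$$

*Proof.* By deleting triangles from an extremal graph, choose a graph $F$ as in the definition of $\operatorname{rs}(n)$ with exactly $N=\min\{\operatorname{rs}(n),\lfloor n^2/\log n\rfloor\}$ triangles. Apply Lemma 4.1 with $J=\lceil\log_2\log n\rceil$ and $t=\log(n/100)$.

Put $\kappa=1/(11K_0)$. Give each vertex $v$ of $H$ of level $j$ an interval $I_v$, on the axis of its class, of length

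$$\kappa\big(2^{-j/3}+2^{(j-J)/3}\big).$$

These lengths sum to at most $1$, so the intervals can be taken disjoint. The three intervals of $\Delta_*$ have a common length $\ell\in[\kappa,2\kappa]$. Divide each of them into $n$ equal parts, labeled by the corresponding class of $F$.

For an edge $g=vv'$ that is not an edge of $\Delta_*$, let $A_g=I_v\times I_{v'}$. For an edge of $\Delta_*$, let $A_g$ be the union of the small squares in $I_v\times I_{v'}$ labeled by edges of $F$. Define $q_i$ and $B_\Delta$ from these sets as in Theorem 4.1. Then

$$r_n:=\prod_iq_i\circ\phi_i=\sum_\Delta e^{u(\Delta)}\mathbf 1_{B_\Delta}.$$

The set $B=B_{\Delta_*}$ consists of $N$ cubes of side $\ell/n$. Its mass is $m_n=\ell^3N/(100n^2)$, which gives the required lower bound.

Let $\xi_{\Delta_*}$ be uniform on $B$, and let every other $\xi_v$ be independently uniform on $I_v$. The density $p_\Delta$ of $\xi_\Delta$ is supported on $B_\Delta$. Define $h_n$ by (3). As before, the pair marginals agree and $h_n=0$ on $B$. It suffices to prove $m_n|s(\Delta)|p_\Delta\le0.32<e^{-1}$ for $\Delta\ne\Delta_*$.

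Suppose first that $\Delta$ shares a vertex with $\Delta_*$. Then $|s(\Delta)|\le2$, and all its intervals have length at least $\ell/4$. Each edge of $F$ lies in one triangle, so any two coordinates of $\xi_{\Delta_*}$ have joint density at most $n^2/(N\ell^2)=\ell/(100m_n)$. Any single coordinate thus has density at most $\ell^2/(100m_n)$. It follows that $m_np_\Delta\le0.16$.

Suppose next that $\Delta$ is disjoint from $\Delta_*$ and has index $j$. Its intervals have length at least $\kappa2^{(j-1-J)/3}$, so

$$|s(\Delta)|\,p_\Delta\le2^j\kappa^{-3}2^{J+1-j}\le4\kappa^{-3}\log n .$$

Since $m_n\le8\kappa^3/(100\log n)$, the bound follows. ∎

### 5.2 From Heavy Tails to Graphs

An arbitrary I-projection is not known in advance to factor. We therefore use the following standard consequence of duality. Call $u$ *additive* if it is a sum of bounded measurable functions of the individual maps $\phi_i$.

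**Lemma 5.2.** *For every $C$-predictable GSIP, there are additive functions $u_N$ with $\int e^{u_N}dP^0=1$ and $KL(P^\infty\|e^{u_N}P^0)\to0$.*

*Proof.* All integrals are with respect to $P^0$. For additive $u$, put $V(u)=\int uh-\log\int e^u$. Since $\int uh=\int ur$, the divergence of $P^\infty$ from the normalization of $e^uP^0$ equals $KL(P^\infty\|P^0)-V(u)$. Let $V_N\le KL(P^\infty\|P^0)$ be the supremum of $V$ over additive functions whose summands are bounded by $N$.

Apply the minimax theorem [16] to $\int\rho\log\rho+\int u(h-\rho)$. Here $\rho$ ranges over the weakly compact convex set of densities bounded by $e^{2kN}$. The expression is convex and lower semicontinuous in $\rho$, and affine and continuous in $u$. Its minimum over $\rho$ is $V(u)$, attained at $\rho=e^u/\int e^u$. Hence

$$V_N=\min_\rho\Big[\int\rho\log\rho+N\sum_i\big\|(\rho P^0)\circ\phi_i^{-1}-P_{\mathrm{obs},i}\big\|_1\Big].$$

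The minimizers have bounded entropy and marginal errors $O(1/N)$. By uniform integrability, they have a weak $L^1$ limit point. This limit is a solution, and its KL divergence is at most $\lim V_N$ by lower semicontinuity. Thus $V_N\to KL(P^\infty\|P^0)$, and normalized near-maximizers give the sequence. ∎

The next lemma is the main part of the converse. A *graph* now means three measurable sets of edges, one in each coordinate plane of the cube. We write $\operatorname{tri}(G)$ for the set of points whose three pairs are edges of $G$.

The points where $e^u$ is large have small volume, but the edges they use may also span many triangles on which $u$ is small. We eliminate those triangles by pairing the graph with a reflected copy of itself. This adapts a reflection trick for corner-free sets that is usually attributed to Green. Step 3 is a path count of Balog–Szemerédi–Gowers type, and Step 5 is the sampling argument of [8, Lemma 3.2].

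**Lemma 5.3.** *There is an absolute constant $A$ with the following property. Let $K\ge1$ and $T\ge4$. Let $u$ be additive on the cube, let $G_0$ be a graph, and let $h,\sigma\ge0$ satisfy*

$$h\le K,\qquad\int|u|h\le K,\qquad\int_{\operatorname{tri}(G_0)}e^u\le K,\qquad\sigma\le e^u,\qquad\int u\sigma\le K .$$

*Suppose that $\sigma$ vanishes outside $\operatorname{tri}(G_0)\cap\{u\ge\log T\}$, that its pair marginals are at most those of $h$, and that $m:=\int\sigma\in(0,1]$. Then $\Gamma(\sqrt T)\ge c\,m^A$, where $c>0$ depends only on $K$.*

*Proof.* Write $X\succeq Y$, or $Y\preceq X$, if $X\ge c\,m^{A}Y$ for some absolute $A$ and some $c>0$ depending only on $K$. We restrict $\sigma$ to smaller sets several times without renaming it. The symbol $m$ always denotes the original mass.

**Step 1 (Replace edge functions by vertex labels):** Put $L=100K/m$. The set $\{|u|>L\}$ has $h$-mass at most $m/100$ and $\sigma$-mass at most $m/100$. Call a pair of coordinates *good* if, integrating over the remaining coordinate,

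$$\int\mathbf 1_{\{|u|\le L\}}\ge1/L\qquad\text{and}\qquad\int\mathbf 1_{\operatorname{tri}(G_0)}\,e^u\le KL .\tag{5}$$

For each type, the pairs failing the first condition carry $h$-mass at most $K/L+m/100$. Those failing the second have measure at most $1/L$, so they carry $h$-mass at most $K/L$. The same bounds hold for $\sigma$. We may thus restrict $\sigma$ to the points with $u\le L$ and three good pairs, losing mass at most $m/10$.

Choose $y$ uniformly in the cube, and let $x^{(i)}$ denote $x$ with $x_i$ replaced by $y_i$. For each retained $x$, the three events $|u(x^{(i)})|\le L$ are independent, and each has probability at least $1/L$. By averaging and pigeonholing, we can fix $y$ and integers $t,t_1,t_2,t_3$ such that the retained points with

$$\lfloor u(x)\rfloor=t,\qquad\lfloor u(x^{(i)})\rfloor=t_i\quad(i=1,2,3)$$

have $\sigma$-mass $\succeq1$. Restrict $\sigma$ to these points. Then $\sigma\le e^{t+1}$ and $\log T-1\le t\le L$.

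The value $u(x^{(i)})$ depends only on the pair of $x$ of type $i$. Let $G$ consist of the good edges of $G_0$ of each type $i$ that satisfy $\lfloor u(x^{(i)})\rfloor=t_i$. Then $\sigma$ is supported on $\operatorname{tri}(G)$.

Since $u$ is additive, $u(x)-\sum_iu(x^{(i)})$ is a sum of three functions of single coordinates. Let $I_i(x_i)$ be their integer parts. On $\operatorname{tri}(G)$, the function $u-\sum_iI_i$ takes values in one interval of length $6$. Thus $\sum_iI_i$ takes at most eight values on the support of $\sigma$. Keep the value with the most mass, and shift $I_1$ so that this value is zero. We now have $\sum_iI_i=0$ on the support of $\sigma$, and

$$\Big|u(x)-t-\sum_iI_i(x_i)\Big|\le7\qquad\text{for all }x\in\operatorname{tri}(G).\tag{6}$$

**Step 2 (Make the label classes comparable in size):** Let $\mu\succeq1$ be the current mass, and put $M=6K/\mu$. Let $p_i(a_i)$ be the measure of $\{I_i=a_i\}$. For a triple $a\in\mathbb Z^3$ with sum zero, let $W(a)$ be the $\sigma$-mass of the points labeled $a$. The bound on the pair marginals gives

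$$W(a)\le K\,p_i(a_i)\,p_j(a_j)\qquad(i\ne j).$$

Discard $a$ if $W(a)=0$, or if $W(a)<(K/M)p_i(a_i)p_j(a_j)$ for some $i\ne j$. Any two entries determine $a$, so the lost mass is at most $3K/M=\mu/2$. For each remaining $a$, comparing the upper and lower bounds shows that the three numbers $p_i(a_i)$ are within a factor $M$ of one another.

For $l\ge0$, let $\mu_l$ be the remaining mass with $p_1(a_1)\in(M^{-l-1},M^{-l}]$. Let $P_l$ be the sum of the values of $p_1$ in this interval, and let $P_l'$ be the sum of the values of $p_2$ in $(M^{-l-2},M^{-l+1}]$. Then $\mu_l\le KP_lP_l'$, $\sum_lP_l\le1$, and $\sum_lP_l'\le3$. By Cauchy–Schwarz, $\sum_l\sqrt{\mu_l}\le\sqrt{3K}$. Since $\sum_l\mu_l\ge\mu/2$, some $\mu_l$ is at least $\mu^2/(12K)$.

Restrict $\sigma$ and $W$ to this $l$. Put $\beta=M^{1-l}$ and $A_i=\{a_i:\beta M^{-3}<p_i(a_i)\le\beta\}$. Then $W$ is supported on $A_1\times A_2\times A_3$, and

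$$|A_i|\preceq\beta^{-1},\qquad W\le K\beta^2,\qquad1\preceq\|W\|_1\le1.\tag{7}$$

We also have $W\le e^{t+1}\beta^3$. Summing over $A_1\times A_2$ gives

$$e^t\beta\succeq1.\tag{8}$$

**Step 3 (Find a center of reflection):** Regard $W$ as a function of $(a_1,a_2)\in\mathbb Z^2$, and also as an $A_1\times A_2$ matrix. Its largest singular value is at least $\|W\|_1/\sqrt{|A_1||A_2|}\succeq\beta$. Therefore

$$\beta^6\preceq\operatorname{tr}\big((WW^{\top})^3\big)=\sum_{a,a',b,b'}W(a,b)\,W(a',b')\,(WW^{\top})(a,a')\,(W^{\top}W)(b,b').$$

Let $F(d)$ count the ordered pairs in $A_3^2$ with difference $d$. If $W(a,b)W(a',b)>0$, then $-a-b$ and $-a'-b$ both lie in $A_3$. So $(WW^{\top})(a,a')\le K^2\beta^4F(a-a')$, and the same bound holds for $W^{\top}W$.

Put $\check W(z)=W(-z)$. Cauchy–Schwarz and the bound $\|F\|_2^2\le|A_3|^3$ give

$$\beta^6\preceq\beta^8\sum_{d,d'}(W*\check W)(d,d')\,F(d)F(d')\preceq\beta^5\,\|W*\check W\|_2 .$$

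By Plancherel's identity, $\|W*W\|_2=\|W*\check W\|_2\succeq\beta$. Since $\|W*W\|_1\le1$, there is a point $(z_1,z_2)$ with

$$(W*W)(z_1,z_2)\succeq\beta^2.\tag{9}$$

Set $z_3=-z_1-z_2$.

**Step 4 (Pair the graph with its reflection):** Define new vertex classes

$$X_i=\{(x_i,x_i'):\ I_i(x_i),I_i(x_i')\in A_i,\ \ I_i(x_i)+I_i(x_i')=z_i\}.$$

Give $X_i$ the measure $\nu_i$ equal to $\beta^{-1}$ times Lebesgue measure. Its total mass is at most $1$, because $p_i\le\beta$ on $A_i$. Form a graph $G'$ by joining $(x_i,x_i')$ and $(x_j,x_j')$ when both $(x_i,x_j)$ and $(x_i',x_j')$ are edges of $G$.

A triangle of $G'$ is a pair $x,x'\in\operatorname{tri}(G)$ whose six labels sum to zero. By (6), every such pair satisfies $u(x)+u(x')\ge2t-14$. Its indicator is therefore at most $e^{14-2t}e^{u(x)}e^{u(x')}$. By the second condition in (5), the vertices that complete any given edge of $G'$ to a triangle have measure at most

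$$1/D:=\beta^{-1}e^{14-2t}(KL)^2 .$$

On the other hand, the triangles of $G$ labeled $a$ have volume at least $e^{-t-1}W(a)$. Pairing the labels $a$ and $z-a$ and using (9), we find that the measure $\Theta$ of the triangles of $G'$ satisfies

$$\Theta\ge\beta^{-3}e^{-2t-2}(W*W)(z_1,z_2)\succeq1/D .$$

Finally, (8) gives $D\succeq e^t\succeq T$, while $\log D\le\log M+2L\preceq1$.

**Step 5 (Sample a finite graph):** If $D<12\sqrt T$, then $\sqrt T\preceq1$. The trivial bound $\varepsilon(n)\ge1/n$ then gives $\Gamma(\sqrt T)\succeq1$.

Otherwise, let $n=\lfloor D/6\rfloor\ge D/12\ge\sqrt T$. Complete each $\nu_i$ to a probability measure by adding an isolated vertex, and sample $n$ independent vertices from each class. Given that three sampled vertices form a triangle, the probability that it shares an edge with another sampled triangle is at most $3n/D\le1/2$.

Some sample therefore contains at least $n^3\Theta/2\succeq n^2$ triangles that share no edge with any other triangle. In their union, every edge lies in exactly one triangle. Thus $\varepsilon(n)\succeq1$. We also have $1/\log n\succeq1$, so $\Gamma(\sqrt T)\succeq1$. ∎

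### 5.3 The Equivalence and Its Consequences

**Theorem 5.1.** *There is an absolute constant $\gamma>0$ with the following property. For each $C>1$, there is $c\in(0,1)$ such that the cube problem satisfies*

$$c\,\Gamma(T/c)\ \le\ \tau_C(T)\ \le\ c^{-1}\,\Gamma(\sqrt T)^{\gamma}\qquad\text{for all }T\ge4 .$$

*Proof.* **Step 1 (Lower bound):** Choose $\theta\in(0,1)$ with $(1-\theta)^{-3}\le C$, and let $n>200T$. On $[0,\theta]^3$, define $\tilde h(\lambda)=h_n(\lambda/\theta)/2$ and $\tilde r(\lambda)=r_n(\lambda/\theta)/2$, using Lemma 5.1. Set both functions to $1$ on $(\theta,1]^3$ and to $0$ elsewhere.

The two cubes are separated, and the common integral $Z$ lies in $[1/C,1]$. Hence $h=\tilde h/Z\le C$, and Lemma 2.1 gives $r=\tilde r/Z$. It follows that

$$P^\infty(r>T)\ge\tfrac12\theta^3c_1\min\{\varepsilon(n),1/\log n\}.$$

Take the supremum over $n$.

**Step 2 (Upper bound):** Let $h\le C$, and take $u_N$ from Lemma 5.2. Then $\int u_Nh\to KL(P^\infty\|P^0)\ge0$ and $\int u_N^+h\le C\int e^{u_N}=C$. So $\int|u_N|h\le K:=2C+1$ for large $N$. Define

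$$\sigma_N=\min\{r,e^{u_N}\}\,\mathbf 1_{\{u_N\ge\log T\}}.$$

Its pair marginals are at most those of $r$, which equal those of $h$. The inequality $ur\le r\log^+r+e^u$ and (1) give $\int u_N\sigma_N\le2+\log C\le K$.

Lemma 5.3, with $G_0$ complete, gives $\int\sigma_N\le c^{-1}\Gamma(\sqrt T)^{\gamma}$ with $\gamma=1/A$. By Pinsker's inequality, $e^{u_N}\to r$ in $L^1$. Hence $\liminf_N\int\sigma_N\ge P^\infty(r>T)$, which completes the proof. ∎

The first consequence is that improving (1) on the cube requires a new theorem in extremal combinatorics.

**Corollary 5.1.** *Suppose there are $C>1$ and a super-entropic $f$ such that $D_f(P^\infty\|P^0)<\infty$ for every $C$-predictable cube problem. Then $\operatorname{rs}(n)=o(n^2/\log n)$.*

*Proof.* Otherwise, $\varepsilon(n)\ge\eta/\log n$ for some $\eta\in(0,1)$ and infinitely many $n$. Repeat Step 1 above, replacing $[0,\theta]^3$ by cubes $Y_j^3$, where the $Y_j\subset[0,\theta]$ are disjoint intervals of length $\theta2^{-j}$. Use one of these integers $n_j$ on the $j$th cube. The cubes are separated, and again $Z\in[1/C,1]$.

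On the $j$th cube, $r=n_j/(200Z)$ on a set whose $P^\infty$-measure is at least a constant times $8^{-j}/\log n_j$. Since $f$ is super-entropic, we can choose $n_j$ so that this set contributes at least $1$ to $D_f$ for all $Z\in[1/C,1]$. Then $D_f(P^\infty\|P^0)=\infty$, a contradiction. ∎

**Remark 5.1.** The iteration converges in all of these cube examples. With subscripts denoting marginals of $h$, the measure $P^2$ has density $h_{23}h_{13}/h_3$. This is a step function on each diagonal cube and vanishes elsewhere, so Lemma 2.2 applies. The same formula gives the I-projection for the first two constraints alone, and its second moment is at most $C^2$. Thus the loss of all higher moments again comes from the third constraint.

**Corollary 5.2.** *Fix $C>1$.*

*(a) The bound $\tau_C(T)=O(e^{-b\sqrt{\log T}})$ holds for some $b>0$ if and only if $\varepsilon(n)=O(e^{-b'\sqrt{\log n}})$ for some $b'>0$.*

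*(b) The bound $\tau_C(T)=O((\log T)^{-p})$ holds for every $p$ if and only if $\varepsilon(n)=O((\log n)^{-p})$ for every $p$.*

*Proof.* Each class of bounds is preserved by taking a fixed positive power, by rescaling the argument, and by replacing the argument with its square root. Each also implies a bound of $o(1/\log n)$, so the cap in $\Gamma$ is eventually inactive. Apply Theorem 5.1. ∎

The upper bound also applies inside the square, where the example of Theorem 4.1 is supported.

**Corollary 5.3.** *Let $P^0$ be uniform on $[0,1]^2$, let $\phi_1,\phi_2,\phi_3$ be pairwise linearly independent linear functionals, and let $E$ be a compact subset of the open square. For each $C>1$, there is $C'$ such that every $C$-predictable GSIP for these maps satisfies*

$$P^\infty(E\cap\{r>T\})\le C'\,\Gamma(\sqrt T)^\gamma\qquad(T\ge4).$$

*Proof.* Rescale so that $\sum_i\phi_i=0$ and $|\phi_i|<1/4$ on $\Lambda$. By compactness, it suffices to treat a set $E=\{\lambda\in\mathbb R^2:\phi_i(\lambda)\in J_i,\ i=1,2,3\}$ contained in $\Lambda$, where the $J_i\subset(-1/4,1/4)$ are intervals.

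The joint map identifies $\Lambda$ with a subset of the group $\{z\in(\mathbb R/\mathbb Z)^3:\sum_iz_i=0\}$. On this subset, Haar measure equals $vP^0$ for some $v\in(0,1)$. Define $u_N$ and $\sigma_N$ as in Step 2 of Theorem 5.1. Extend $h$, $\sigma_N\mathbf 1_E$, and each summand of $u_N$ by zero, and pull them back to the cube by the map (2) taken modulo $1$.

This map sends Lebesgue measure to Haar measure and turns the three QoI marginals into the three pair marginals. The preimage of $E$ is $\operatorname{tri}(G_0)$, where $G_0$ is defined by the conditions $\Phi_i\in J_i$. All integrals in Lemma 5.3 are multiplied by $v$, so its hypotheses hold with the same $K$. Letting $N\to\infty$ gives the result. ∎

## 6 Conclusions and Future Work

A single DCI update minimizes every $f$-divergence, but the iterative solution need not keep the faster-growing divergences finite. For general maps, the KL bound is optimal even when the data-generating density is nearly constant. For three linear maps on the square, every moment of order $p>1$ can be infinite. For the pair maps on the cube, finding the worst-case tail is equivalent, up to powers and the cap $1/\log n$, to the Ruzsa–Szemerédi problem. These are worst-case statements about exact updates, and they are consistent with both the convergence theorem and the computations of [10].

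Several questions remain open.

- **The Exponent in the Equivalence:** Theorem 5.1 does not evaluate $\tau_C$, since $\operatorname{rs}(n)$ is unknown. We have not optimized $\gamma$, and we do not know whether it can be taken to be $1$.
- **Boundary Behavior and More Maps:** Corollary 5.3 does not cover the boundary of the square, and our upper bounds treat only three maps.
- **More Regular Data:** The densities in our linear examples vanish on sets of positive measure and oscillate at fine scales. It would be useful to know which positivity or smoothness assumptions restore a finite variance for the $r$-values.

## References

[1] J. Bec, T. Le Corre, and A. Garivier. On minimum divergence for distribution reconstruction. arXiv:2610.21872, 2026.

[2] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32 (1946), 331–332.

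[3] T. Butler, J. Jakeman, and T. Wildey. Combining push-forward measures and Bayes' rule to construct consistent solutions to stochastic inverse problems. *SIAM J. Sci. Comput.* 40 (2018), A984–A1011.

[4] G. Carlier and M. Laborde. A differential approach to the multi-marginal Schrödinger system. arXiv:1811.05207, 2018.

[5] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3 (1975), 146–158.

[6] J. A. De Loera and S. Onn. Markov bases of three-way tables are arbitrarily complicated. *J. Symbolic Comput.* 41 (2006), 173–181.

[7] J. Fox. A new proof of the graph removal lemma. *Ann. of Math.* 174 (2011), 561–579.

[8] J. Fox and Y. Zhao. Removal lemmas and approximate homomorphisms. arXiv:2104.11626, 2021.

[9] N. A. Gladkov, A. V. Kolesnikov, and A. P. Zimin. The multistochastic Monge–Kantorovich problem. arXiv:2008.07926, 2020.

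[10] T. Jiang, T. Butler, T. Wildey, T. Kutta, and H. Wang. Iterative data-consistent inversion with multiple push-forward constraints. *Int. J. Uncertain. Quantif.* 16, 3 (2026), 27–60. Revised version: arXiv:2603.00033.

[11] G. Minerbo. MENT: A maximum entropy algorithm for reconstructing a source from projection data. *Comput. Graphics Image Process.* 10 (1979), 48–68.

[12] A. Newman. Small simplicial complexes with prescribed torsion in homology. *Discrete Comput. Geom.* 62 (2019), 433–460.

[13] L. Rüschendorf. Convergence of the iterative proportional fitting procedure. *Ann. Statist.* 23 (1995), 1160–1174.

[14] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18 (1978), 939–945.

[15] H. Shi and D. Estep. An iterative procedure for statistical calibration. arXiv:2611.33561, 2026.

[16] M. Sion. On general minimax theorems. *Pacific J. Math.* 8 (1958), 171–176.

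[17] From Ruzsa–Szemerédi graphs to non-semialgebraicity of the entropy region. arXiv:2612.21228, 2026.
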